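\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\adj}{adj}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\DLB}{\Delta_{\mathrm{LB}}}

\begin{document}
\title{A Short Convergence Proof for\\ Instrumental Variables based DREM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Glushchenko and Lastochkin combined instrumental variables with dynamic regressor extension and mixing (DREM) to identify a disturbed linear plant online. By their main theorem, the parametric error tends to zero if the plant signals are bounded, the product of the instrument and the perturbation has a bounded running integral, and the scalar regressor is not square integrable. This note proves that theorem, with unchanged hypotheses, directly from the filter equations. The proof uses the second mean value theorem once and the Cauchy--Schwarz inequality once. It needs no Lyapunov function, comparison principle or auxiliary stability lemma. The resulting error bound also gives their conservative theorem, in which the scalar regressor is eventually bounded away from zero. Two claims attached to the conservative theorem are false as printed, as first-order examples show. A lower bound on the sliding window determinant does not guarantee convergence, and the exponential estimate needs an extra condition on the first window. A necessary and sufficient form of that condition is given.
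\end{abstract}

\section{Introduction}
Adaptive control relies on laws that estimate the parameters of a plant while it operates. The classical gradient and least-squares laws are exact for an undisturbed plant under persistent excitation, but a disturbance that does not vanish generally biases them \cite{IS}. The DREM procedure \cite{DREM} splits a vector regression into scalar ones with a common regressor $\Delta$. Without perturbations, its gradient law converges whenever $\Delta\notin L_2$. With square integrable perturbations the estimates stay bounded, see \cite{WEB} and the discussion in \cite[Remark 4]{GL}.

To remove the bias, Glushchenko and Lastochkin \cite{GL} combined DREM with instrumental variables (IV) \cite{SS}, a sliding window and the averaging idea of \cite{GLav}. They stated a conservative convergence theorem \cite[Theorem 1]{GL} and a more general relaxed one \cite[Theorem 2]{GL}. The estimator and these theorems are theirs. The purpose of this note is to simplify the analysis. For bounded plant signals and a perturbation that is independent of the instrument (Definition~\ref{def:ind}), we obtain the following.
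\begin{enumerate}
\item[\textbf{P1)}] The relaxed theorem, that $\Delta\notin L_2$ implies convergence, is read off from one explicit error bound with a self-contained proof.
\item[\textbf{P2)}] The same bound gives the conservative theorem when $|\Delta|$ is eventually bounded away from zero. It also gives the exponential estimate if the averaged perturbation vanishes after the first window.
\item[\textbf{P3)}] The two provisos in \textbf{P2} cannot be replaced by the sliding window conditions printed in \cite{GL}. In these respects our Theorem~\ref{th:cons} is narrower than the literal text of \cite[Theorem 1]{GL}, which we refute.
\end{enumerate}

The mechanism is as follows. The averaging filter and the gradient law are first-order linear equations, so both can be integrated exactly. For the filter, the mean value theorem removes the weight, and what remains is an integral covered by the independence hypothesis. For the gradient law, the square of the integration kernel is an exact derivative, so the Cauchy--Schwarz inequality gives a constant that does not depend on $\Delta$.

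Section II states the problem and Section III reviews the known proof. Section IV contains the new proof. Section V contains the counterexamples, on which the proof does not depend.

\textbf{Notation and Definitions.} Time runs over $t\ge t_0\ge0$. Signals are piecewise continuous and are extended by zero to $t<t_0$. We write $g\in L_2$ if $\int_{t_0}^\infty g^2<\infty$. The adjugate of a square matrix satisfies $\adj\{A\}A=\det\{A\}I$.

\begin{definition}\label{def:ind}
Scalar signals $g_1$ and $g_2$ are independent if $\sup_{t\ge t_0}\bigl|\int_{t_0}^t g_1g_2\bigr|<\infty$.
\end{definition}

We use Bonnet's form of the second mean value theorem \cite[Theorem 7.37]{Ap}. If $k$ is nonnegative and nondecreasing on $[t_0,t]$ and $g$ is continuous there, then
\begin{equation}\label{eq:bonnet}
\int_{t_0}^t kg=k(t)\int_\xi^t g\quad\text{for some }\xi\in[t_0,t].
\end{equation}

\section{Problem Statement}
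With $s=d/dt$, the plant is
\begin{equation}\label{eq:plant}
y=\frac{b_{n-1}s^{n-1}+\dots+b_0}{s^n+a_{n-1}s^{n-1}+\dots+a_0}\,[u+f].
\end{equation}
The input $u$ and output $y$ are measured. The disturbance $f$ and the constant vector $\theta=[a_{n-1}\ \cdots\ a_0\ \ b_{n-1}\ \cdots\ b_0]^\top$ are unknown.

\begin{assumption}\label{as:b}
$u$, $y$ and $f$ are bounded.
\end{assumption}

Let $\Lambda(s)$ be monic and Hurwitz of degree $n$, and let $\lambda(s)=[s^{n-1}\ \cdots\ s\ \ 1]^\top$. Filtering \eqref{eq:plant} gives the regression
\begin{equation}\label{eq:lre}
z=\varphi^\top\theta+w,\quad z=\frac{s^n}{\Lambda}y,\quad
\varphi=\frac1\Lambda\begin{bmatrix}-\lambda y\\ \lambda u\end{bmatrix},
\end{equation}
where $w$ is the filtered disturbance, including any transient due to initial conditions. The instrument is
\begin{equation}\label{eq:iv}
\zeta=\frac1\Lambda\begin{bmatrix}-\lambda y_{iv}\\ \lambda u\end{bmatrix},
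\end{equation}
where $y_{iv}$ is the response to $u$ of a known stable model of the form \eqref{eq:plant} without disturbance. Under Assumption~\ref{as:b}, $\varphi$ and $\zeta$ are outputs of stable filters with bounded inputs, so they are bounded. Independence of $w$ and the instrument means that, for some $c$,
\begin{equation}\label{eq:ind}
\left|\int_{t_0}^t\zeta_jw\right|\le c\quad\forall t\ge t_0,\ j=1,\dots,2n.
\end{equation}

The estimator of \cite{GL} has parameters $T>0$, $p\ge1$, $F_0>t_0^p$ and $\gamma>0$. It forms the window integrals
\begin{equation}\label{eq:win}
\vartheta(t)=\int_{t-T}^t\zeta z,\qquad \psi(t)=\int_{t-T}^t\zeta\varphi^\top,
\end{equation}
and averages them, with $F(t)=t^p+F_0-t_0^p$, by
\begin{equation}\label{eq:avg}
\dot Y=-\frac{\dot F}{F}(Y-\vartheta),\qquad
\dot\Phi=-\frac{\dot F}{F}(\Phi-\psi),
\end{equation}
where $Y(t_0)=0$ and $\Phi(t_0)=0$. Then, with $\Delta=\det\{\Phi\}$ and $\cY=\adj\{\Phi\}Y$, it runs
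\begin{equation}\label{eq:law}
\dot{\hat\theta}_i=-\gamma\Delta\,(\Delta\hat\theta_i-\cY_i)
\end{equation}
from an arbitrary initial estimate.

\textbf{Goal:} to prove that $\tilde\theta=\hat\theta-\theta$ satisfies
\begin{equation}\label{eq:goal}
\lim_{t\to\infty}\tilde\theta_i(t)=0,\quad i=1,\dots,2n.
\end{equation}

\section{The Overview of the Known Proof}
In \cite{GL}, Propositions 4 and 5 describe the perturbation of the scalar regressions and show that it is $O(\dot F/F)$. These propositions and the conservative theorem are proved in a supplement. The relaxed theorem is then proved in four steps:
\begin{enumerate}
\item[\textbf{C1)}] a quadratic Lyapunov function is differentiated;
\item[\textbf{C2)}] its cross term is bounded by Young's inequality with a free parameter;
\item[\textbf{C3)}] the comparison lemma \cite[Lemma 3.4]{Kh} leads to an auxiliary equation $\dot x=-a^2x+b$;
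\item[\textbf{C4)}] a lemma quoted from earlier work \cite[Lemma 1]{GL} gives $x\to0$ for bounded $a\notin L_2$ and $b\in L_1$.
\end{enumerate}
The application to robots in \cite{GLrob} follows the same steps. The later work \cite{GLnew} concerns different laws, which converge to a neighborhood of the true parameters.

Below, \textbf{C1}--\textbf{C4}, the proof of the quoted lemma and the separate proof of the conservative theorem are replaced by the single computation \eqref{eq:cs}. The perturbation bound is due to \cite{GL}, and we derive it in full in \eqref{eq:mvt}. We have not seen the supplement, so we do not claim that this derivation differs from the one given there.

The tools themselves are classical. The Cauchy--Schwarz estimate of the variation of constants formula is a standard way to show boundedness under square integrable noise; we recall it from the robustness analysis of DREM, cf.\ \cite{WEB}. Restarting an estimate at a late time is the familiar converging-input, converging-state argument.

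\section{Main Result}
Subsection A proves the error bound. Subsections B and C deduce the two theorems, numbered as in \cite{GL}, and Subsection D treats the closed loop.

\subsection{Error bound for IV based DREM}
Define
\begin{equation*}
\varepsilon(t)=\int_{t-T}^t\zeta w,\quad W=Y-\Phi\theta,\quad \cW=\adj\{\Phi\}W.
\end{equation*}
Equations \eqref{eq:avg} say that $\frac{d}{dt}(FY)=\dot F\vartheta$ and $\frac{d}{dt}(F\Phi)=\dot F\psi$. Since $\vartheta-\psi\theta=\varepsilon$, it follows that
\begin{equation}\label{eq:int}
F(t)\Phi(t)=\int_{t_0}^t\dot F\psi,\qquad F(t)W(t)=\int_{t_0}^t\dot F\varepsilon .
\end{equation}
Since $\cY=\Delta\theta+\cW$, the law \eqref{eq:law} gives
\begin{equation}\label{eq:err}
\dot{\tilde\theta}_i=-\gamma\Delta^2\tilde\theta_i+\gamma\Delta\cW_i .
\end{equation}

\begin{proposition}\label{pr:main}
For each $i$ the following statements hold.
\begin{enumerate}
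\item[\textbf{B1)}] Under Assumption~\ref{as:b} and \eqref{eq:ind}, there is a constant $C$ such that $|\cW_i(t)|\le C/t$ for all $t>t_0$.
\item[\textbf{B2)}] For all $t\ge\tau\ge t_0$,
\end{enumerate}
\begin{equation}\label{eq:main}
|\tilde\theta_i(t)|\le e^{-\gamma\int_\tau^t\Delta^2}\,|\tilde\theta_i(\tau)|
+\left(\frac\gamma2\int_\tau^t\cW_i^2\right)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
\textbf{B1)} Apply \eqref{eq:bonnet} to \eqref{eq:int} with $k=\dot F=pt^{p-1}$, write $\varepsilon_j(\sigma)=\int_0^T(\zeta_jw)(\sigma-\rho)\,d\rho$, and exchange the integrals:
\begin{equation}\label{eq:mvt}
\frac{F(t)}{\dot F(t)}W_j(t)=\int_\xi^t\varepsilon_j
=\int_0^T\!\left(\int_{\xi-\rho}^{t-\rho}\zeta_jw\right)d\rho .
\end{equation}
By \eqref{eq:ind}, the inner integral is at most $2c$ in modulus. As $F>t^p$, we get $|W_j|\le2cT\dot F/F\le2cTp/t$.

Next, $\psi$ is bounded because $\zeta$ and $\varphi$ are. By \eqref{eq:int}, $\|\Phi\|\le\sup\|\psi\|$, so $\adj\{\Phi\}$ is bounded too. If $K$ bounds its absolute row sums, then $C=2cTpK$ works.

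\textbf{B2)} Put $\mu(t)=\exp\bigl(\gamma\int_\tau^t\Delta^2\bigr)$. Then $\frac{d}{dt}(\mu\tilde\theta_i)=\gamma\mu\Delta\cW_i$ by \eqref{eq:err}, and $\gamma\mu^2\Delta^2$ is the derivative of $\mu^2/2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\begin{split}
|\mu(t)\tilde\theta_i(t)-\tilde\theta_i(\tau)|^2
&\le\int_\tau^t\gamma\mu^2\Delta^2\int_\tau^t\gamma\cW_i^2\\
&\le\mu^2(t)\,\frac\gamma2\int_\tau^t\cW_i^2 .
\end{split}
\end{equation}
Take square roots and divide by $\mu(t)$.
\end{proof}

\subsection{Conservative convergence conditions}
As explained in \cite[Section IV-D]{GL}, the excitation requirement of the conservative theorem is that, for some $\DLB>0$ and $T_\Delta\ge t_0+T$,
\begin{equation}\label{eq:lb}
|\Delta(t)|\ge\DLB\quad\forall t\ge T_\Delta .
\end{equation}

\begin{theorem}\label{th:cons}
Let Assumption~\ref{as:b}, \eqref{eq:ind} and \eqref{eq:lb} hold. Then \eqref{eq:goal} holds. Suppose further that
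\begin{equation}\label{eq:cond}
\varepsilon(t)=0\quad\forall t\ge\max\{t_0,T\}.
\end{equation}
Then the estimate
\begin{equation}\label{eq:exp}
|\tilde\theta_i(t)|\le e^{-\gamma\DLB^2(t-T_\Delta)}|\tilde\theta_i(T_\Delta)|\quad\forall t\ge T_\Delta
\end{equation}
holds for all $i$ and all initial estimates if and only if
\begin{equation*}
d:=\int_{t_0}^{t_0+T}\dot F\varepsilon=0 .
\end{equation*}
In particular, it holds if $w=0$ or $t_0\ge T$.
\end{theorem}

\begin{proof}
By \eqref{eq:lb}, $\Delta\notin L_2$, so \eqref{eq:goal} is a case of Theorem~\ref{th:rel} below. Under \eqref{eq:cond}, formula \eqref{eq:int} gives $W=d/F$ for $t\ge T_\Delta$. If $d=0$, then \eqref{eq:main} with $\tau=T_\Delta$ yields \eqref{eq:exp}.

Conversely, solve \eqref{eq:err} backwards to find the initial estimate for which $\tilde\theta(T_\Delta)=0$. Then \eqref{eq:exp} forces $\tilde\theta=0$ for $t\ge T_\Delta$, so $\Delta\adj\{\Phi\}d=0$ there by \eqref{eq:err}. As $\Phi$ is invertible there, $d=0$.
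\end{proof}

\begin{remark}
In \cite{GL} the exponent is printed with $\DLB$ instead of $\DLB^2$. That form follows from \eqref{eq:exp} on replacing $\DLB$ by $\min\{\DLB,\DLB^2\}$, which is also a lower bound in \eqref{eq:lb}. The condition $d=0$ is absent from \cite{GL}. Section V-B shows that it is not automatic.
\end{remark}

\subsection{Relaxed convergence conditions}
The next statement is \cite[Theorem 2]{GL} with its premises written out.

\begin{theorem}\label{th:rel}
Let Assumption~\ref{as:b} and \eqref{eq:ind} hold, and let $\Delta\notin L_2$. Then \eqref{eq:goal} holds for every initial estimate.
\end{theorem}

\begin{proof}
By \textbf{B1} and \textbf{B2}, for $t\ge\tau>t_0$,
\begin{equation*}
|\tilde\theta_i(t)|\le e^{-\gamma\int_\tau^t\Delta^2}\,|\tilde\theta_i(\tau)|+C\sqrt{\frac{\gamma}{2\tau}} .
\end{equation*}
As $t\to\infty$ the first term vanishes, since $\Delta$ is continuous and not in $L_2$. Thus $\limsup_{t\to\infty}|\tilde\theta_i(t)|\le C\sqrt{\gamma/(2\tau)}$. Now let $\tau\to\infty$.
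\end{proof}

\begin{remark}
Statement \textbf{B1} is used only to ensure that $\int_\tau^\infty\cW_i^2\to0$. The proof therefore also covers the reading of \cite[Theorem 2]{GL} in which $\cW_i\in L_2$ is assumed outright. Moreover, \eqref{eq:mvt} involves only times up to $t$. Hence $c$ in \eqref{eq:ind} may be replaced by $c(1+t)^\nu$ with $0\le\nu<1/2$: then $\cW_i=O(t^{\nu-1})$, which is still square integrable.
\end{remark}

\subsection{Extension to identification in closed loop}
For a plant under feedback, the instrument of \cite[Section IV-E]{GL} is generated by a stable model of the closed loop that is driven by the reference. If the reference is bounded, so is this instrument. We used \eqref{eq:iv} only to know that $\zeta$ is bounded, so both theorems hold in this case with the same proofs.

\section{Counterexamples}
In both examples $n=1$, $t_0=0$, $\Lambda=s+1$, the instrumental model is $1/(s+1)$, and the plant is $b/(s+a)$. The plant and the filters in \eqref{eq:lre} and \eqref{eq:iv} start on their periodic trajectories; their initial states are not prescribed in \cite{GL}.

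Take smooth $2\pi$-periodic signals $x$, $q$, $v$ with $\dot q+q=v$, and take $a>0$, $b\ne0$. Put
\begin{equation}\label{eq:real}
\begin{gathered}
u=\dot v+v,\qquad y=\dot x+x,\\
w=\dot x+ax-bv,\qquad f=(\dot w+w)/b .
\end{gathered}
\end{equation}
Then $\dot y+ay=b(u+f)$ and Assumption~\ref{as:b} holds, while
\begin{equation*}
z=\dot x,\qquad\varphi=[-x\ \ v]^\top,\qquad\zeta=[-q\ \ v]^\top .
\end{equation*}
Let $\langle\cdot\rangle$ denote the mean over a period. Condition \eqref{eq:ind} holds if $\langle qw\rangle=\langle vw\rangle=0$.

\subsection{The sliding window determinant}
Statement S1 of \cite[Proposition 5]{GL} asserts that \eqref{eq:lb} follows from
\begin{equation}\label{eq:pe}
\left|\det\left\{\int_t^{t+T}\zeta\varphi^\top\right\}\right|\ge\alpha>0\quad\forall t\ge t_0 .
\end{equation}
So \cite[Theorem 1]{GL} can also be read with \eqref{eq:pe} as its premise. However, an average of nonsingular matrices may be singular. Singular cross-covariances are a known difficulty of IV methods \cite{SS}, and here they defeat every estimator.

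\begin{proposition}\label{pr:cex}
For every sufficiently small $T>0$, there are two stable first-order plants with different parameters that produce the same $u$, $y$, $z$, $\varphi$, $\zeta$ and both satisfy Assumption~\ref{as:b}, \eqref{eq:ind} and \eqref{eq:pe}. Hence no law driven by these signals achieves \eqref{eq:goal} for both, and $\Delta\in L_2$.
\end{proposition}

\begin{proof}
Take $v=1+2\cos t$ and $q=1+\cos t+\sin t$, and let $\ell=3q-2v=1-\cos t+3\sin t$. Then $\dot q+q=v$ and
\begin{equation*}
\langle\ell v\rangle=0,\quad\langle\ell q\rangle=2,\quad\langle\ell\dot v\rangle=-3,\quad
\langle v\dot q\rangle=1,\quad\langle v^2\rangle=3 .
\end{equation*}
Put $\beta=\langle(1-\cos t)|v|\rangle>0$, $\eta=\beta/8$ and $h=\sqrt{v^2+\eta^2}$. As $h$ is an even function of $t$, we have $\langle\ell h\rangle\ge\beta$. Define
\begin{equation*}
x=q+kh+mv,\quad k=-\frac{2}{\langle\ell h\rangle},\quad
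m=\frac{\langle\ell(\dot q+k\dot h)\rangle}{3}.
\end{equation*}
Then $\langle\ell x\rangle=\langle\ell\dot x\rangle=0$. Also $\langle v\dot x\rangle=1$, because $v\dot h$ and $v\dot v$ are odd.

Choose any $a>0$ for which $b=(1+a\langle vx\rangle)/3$ is nonzero; this excludes at most one value. In \eqref{eq:real} we get $\langle\ell w\rangle=\langle vw\rangle=0$, hence $\langle qw\rangle=0$, and \eqref{eq:ind} holds. None of $u$, $y$, $z$, $\varphi$, $\zeta$ depends on $a$, so two values of $a$ give the two plants.

It remains to check \eqref{eq:pe}. Direct computation gives
\begin{align*}
\det[\zeta\ \ \dot\zeta]&=2+\cos t+\sin t,\\
\det[\varphi\ \ \dot\varphi]&=2+\cos t+\sin t-k\dot v\eta^2/h .
\end{align*}
Both are positive, since $|k\dot v\eta^2/h|\le4\eta/\beta=1/2<2-\sqrt2$. By Taylor's formula and periodicity, for small $T$ both $\det[\zeta(\sigma)\ \zeta(\rho)]$ and $\det[\varphi(\sigma)\ \varphi(\rho)]$ have the sign of $\rho-\sigma$ whenever $0<|\rho-\sigma|\le T$. Expanding the determinant over $J=[t,t+T]$ gives Andr\'eief's identity
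\begin{multline*}
\det\left\{\int_J\zeta\varphi^\top\right\}\\
=\frac12\int_J\!\int_J\det[\zeta(\sigma)\ \zeta(\rho)]\det[\varphi(\sigma)\ \varphi(\rho)]\,d\sigma\,d\rho .
\end{multline*}
The left side is therefore positive. It is continuous and periodic in $t$, so \eqref{eq:pe} holds. Finally, if $\Delta\notin L_2$, Theorem~\ref{th:rel} would give one trajectory $\hat\theta$ two different limits.
\end{proof}

\begin{remark}
A valid substitute for \eqref{eq:pe} is that, from some time $t_1$ on, $\psi(t)$ stays in a compact convex set of nonsingular matrices. Indeed, by \eqref{eq:int},
\begin{equation*}
\Phi(t)=\left(1-\frac{F(t_1)}{F(t)}\right)P(t)+\frac{F(t_1)}{F(t)}\Phi(t_1)
\end{equation*}
with $P(t)$ in that set. Since $F\to\infty$, \eqref{eq:lb} follows.
\end{remark}

\subsection{The first window}
Take $a=b=p=1$, $T=2\pi$, $v=\sin t$, $q=(\sin t-\cos t)/2$ and $x=q+1$. Then $w=f=1$ and $\langle\zeta\rangle=0$, so \eqref{eq:ind} and \eqref{eq:cond} hold. For $t\ge2\pi$, the matrix $\psi(t)$ equals the positive definite constant $2\pi\langle\zeta\zeta^\top\rangle$. Hence \eqref{eq:pe} holds, and so does \eqref{eq:lb}, because $\Phi$ tends to this constant. Nevertheless,
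\begin{equation*}
d_2=\int_0^{2\pi}(1-\cos t)\,dt=2\pi\ne0 .
\end{equation*}
By the converse part of the proof of Theorem~\ref{th:cons}, the estimate \eqref{eq:exp} fails for some initial estimate, whatever exponent is used. The error still tends to zero.

\section{Conclusion and Further Research}
For bounded plant signals, a perturbation independent of the instrument and $\Delta\notin L_2$, the convergence of IV based DREM follows from the two computations \eqref{eq:mvt} and \eqref{eq:cs}. They also give the conservative theorem under \eqref{eq:lb}, and its exponential estimate under \eqref{eq:cond} and $d=0$.

The question raised in \cite{GL}, of which inputs and disturbances ensure both independence and $\Delta\notin L_2$, is not settled here. Proposition~\ref{pr:cex} shows that adding the window condition \eqref{eq:pe} to independence is not enough.

\end{document}
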